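\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\trace}{trace}

\title{Stable Symplectic Model Order Reduction\\ in the Energy Norm}
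\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model order reduction (MOR) retains the structure of a Hamiltonian system if it uses a symplectic reduced-order basis (ROB). In the Euclidean norm, such a ROB matches the Proper Orthogonal Decomposition (POD) with twice the number of vectors. For waves and elastic bodies, however, the natural norm is the energy norm. We show that no such factor exists there, and we determine what replaces it. Let $r(\delta)$ be the number of POD modes needed for the spectral-norm tolerance $\delta$, and put $\nu=r(\delta)+r(\kappa\delta)+r(\kappa^2\delta)+\dots$ with $\kappa\ge128$. For every inner product, we construct a symplectic, in general non-orthonormal ROB with at most $30\nu$ pairs of vectors, error at most $2\kappa\delta$ and a complementary projection of norm at most $\kappa$. Under the same norm bound, $\nu/2$ pairs are necessary in the worst case for the error $\delta/2$. As a consequence, uniformly bounded symplectic projections attain every algebraic POD rate, whereas an exponential rate turns into a root-exponential one in the worst case. For parametric, non-autonomous systems whose quadratic energy is uniformly equivalent to the squared norm and whose nonlinearity is Lipschitz continuous, we obtain stable reduced models that inherit any algebraic Kolmogorov rate of the initial values and time derivatives. The constants depend neither on the dimension nor on the frequencies of the system. An example with many parameters shows that the time derivatives cannot be replaced by the solutions.
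\end{abstract}

\section{Introduction}

Simulations of waves and vibrations often have to be repeated for many materials and loads. If a fine discretization is used, this quickly becomes unaffordable. Model order reduction (MOR) replaces the discretized system by a small reduced-order model (ROM). A satisfactory theory for such a ROM should guarantee stability and a convergence rate, and neither guarantee should deteriorate when the mesh is refined.

Many of these systems are Hamiltonian. Symplectic MOR \cite{Peng2016,Maboudi2017} keeps this structure by projecting with a symplectic reduced-order basis (ROB). The ROB is computed from snapshots with the Proper Symplectic Decomposition (PSD), the symplectic counterpart of the Proper Orthogonal Decomposition (POD). Buchfink, Bhatt and Haasdonk \cite{Buchfink2019} proved that the Complex SVD solves the PSD among orthonormal ROBs, and that it needs at most twice as many vectors as the POD for the same error. They also introduced non-orthonormal ROBs based on an SVD-like decomposition, which gave more accurate ROMs for a parametric elastic beam. For time-dependent loads they observed stable ROMs, although the available stability results did not cover this case. Later work provides optimal ROBs for certain periodic linear systems \cite{Buchfink2022}, Riemannian optimization of the PSD functional \cite{Gao2022} and randomized methods that are quasi-optimal among orthonormal ROBs \cite{Herkert2024}.

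The factor two relies on the Poisson matrix being an isometry of the Euclidean norm. This is lost in the energy norm, in which the symplectic projection can have an arbitrarily large norm even for an orthonormal ROB. Weighted inner products were brought into symplectic MOR in \cite{Maboudi2018}. There, the projection is modified, and convergence is expected on the grounds of an equivalence of norms whose constants depend on the weight matrix. Gruber and Tezaur \cite{Gruber2024} allow almost any reduced space and obtain an error bound that contains the deviation of the basis from canonical form. Galerkin POD for second-order equations is analysed in \cite{Herkt2013,Amsallem2014}, and the related difficulty of controlling a POD projection in a second norm is discussed in \cite{Chapelle2012,Singler2014}. To our knowledge, it has remained unknown whether good approximability in the energy norm implies the existence of small symplectic ROBs that are accurate and stable in that norm.

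The present paper answers this question for every inner product. We construct symplectic ROBs with a prescribed bound $\kappa>32$ on the complementary projection, and we bound their size by the singular values of the snapshots alone (Theorem~\ref{thm:main}). For each fixed $\kappa\ge128$, the bound is optimal in the worst case up to constant factors in size and error (Theorem~\ref{thm:lower}). Orthonormal ROBs admit no such bound. We deduce sharp worst-case convergence rates for the projection error (Theorem~\ref{thm:rates}). For systems with uniformly equivalent, positive definite quadratic energies and a Lipschitz nonlinearity, these rates carry over to the ROM if they hold for the initial values and time derivatives (Theorem~\ref{thm:rom}). Approximability of the solutions alone is not sufficient for general parameter sets (Theorem~\ref{thm:romlower}). These are optimality results for classes of data. We do not compute the global minimizer of the PSD for an individual snapshot matrix.

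The remainder is structured as follows. Section~\ref{sec:mor} introduces symplectic MOR in a weighted norm and identifies the two quantities that a ROB has to control. The basis generation and the matching lower bound are developed in Section~\ref{sec:psd}. Section~\ref{sec:conv} contains the convergence results, and Section~\ref{sec:end} concludes the paper.

\section{Symplectic model reduction in a weighted norm}\label{sec:mor}

We first collect the required notions from \cite{Peng2016,Buchfink2019} and add a general inner product to the setting.

\subsection{Symplectic projections}

The phase space $\R^{2n}$ carries the symplectic form
\[
\omega(x,y)=x\T\J y,\qquad \J=\J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
By a projection we mean any idempotent linear map. The canonical unit vectors are denoted by $e_i$.

\begin{Definition}[Symplectic ROB and symplectic projection]
A matrix $V\in\R^{2n\times2k}$ with $V\T\J V=\J_{2k}$ is a symplectic ROB with $k$ pairs. Its symplectic inverse is $V^+=\J_{2k}\T V\T\J$, and its symplectic projection is $P=VV^+$. The ROB is orthonormal if $V\T V=I$. We admit the empty ROB with $k=0$ and $P=0$.
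\end{Definition}

Throughout, $P$ is the symplectic projection of the ROB under consideration. The following standard characterization allows us to construct $P$ instead of $V$.

\begin{Proposition}[Characterization of symplectic projections]\label{prop:char}
A projection $P$ of rank $2k$ belongs to a symplectic ROB with $k$ pairs if and only if
\begin{equation}\label{eq:selfadj}
\omega(Px,y)=\omega(x,Py)\qquad\text{for all }x,y\in\R^{2n}.
\end{equation}
In this case, $P\J$ is skew-symmetric.
\end{Proposition}

\begin{proof}
For $P=VV^+$, one computes $P\T\J=\J P$ and $P\J=V\J_{2k}V\T$. Conversely, \eqref{eq:selfadj} makes $\img P$ and $\ker P$ orthogonal with respect to $\omega$. Hence $\omega$ is non-degenerate on $\img P$, and this space has a symplectic basis $V$. The projections $P$ and $VV^+$ have the same image and the same kernel.
\end{proof}

\subsection{Weighted norms}

A weight matrix is a symmetric, positive definite matrix $G\in\R^{2n\times2n}$. For a state $x$, a linear map $Q$ of the phase space and a snapshot matrix $X\in\R^{2n\times m}$, we set
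\[
\norm{x}_G=\norm{G^{1/2}x}_2,\qquad \norm{Q}_G=\norm{G^{1/2}QG^{-1/2}}_2,\qquad \norm{X}_{G,2}=\norm{G^{1/2}X}_2,
\]
and likewise $\norm{X}_{G,\mathrm F}=\norm{G^{1/2}X}_{\mathrm F}$. The singular values $\sigma_1\ge\sigma_2\ge\dots$ of $G^{1/2}X$ are called the $G$-singular values of $X$. They are the singular values of the POD in the $G$-inner product. The main example is the energy norm $G=\diag(K,M^{-1})$ of a mechanical system with stiffness matrix $K$ and mass matrix $M$.

In this example, positions and momenta are $G$-orthogonal. By Williamson's theorem \cite{Williamson1936}, there is for every weight matrix a symplectic $S\in\R^{2n\times2n}$ such that $S\T GS$ is diagonal. The first $n$ and the last $n$ columns of $S$ therefore give a splitting
\begin{equation}\label{eq:split}
\R^{2n}=\cL_1\oplus\cL_2,\qquad \cL_1\perp_G\cL_2,\qquad \omega=0\text{ on }\cL_1\times\cL_1\text{ and on }\cL_2\times\cL_2 .
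\end{equation}
One may take for $S$ the symplectic factor in the SVD-like decomposition \cite{Xu2003} of $G^{-1/2}$.

\subsection{Symplectic model order reduction of non-autonomous Hamiltonian systems}

We consider the following class of systems on a time interval $[0,T]$ with an arbitrary parameter set $\cP$.

\begin{Definition}[Admissible Hamiltonian system]\label{def:adm}
Let $\mathcal H(t,x,\mu)=\frac12x\T H(\mu)x+F(t,x,\mu)$ with $H(\mu)$ symmetric, and let $f=\J\nabla_xF$ be continuous in $(t,x)$. The system
\[
\dot x=\J H(\mu)x+f(t,x,\mu),\qquad x(0,\mu)=x_0(\mu),
\]
is admissible for $G$ with constants $\gamma\ge1$ and $\ell\ge0$ if, for some $a>0$ and all $t,x,y,\mu$,
\[
aG\preceq H(\mu)\preceq\gamma^2aG,\qquad \norm{f(t,x,\mu)-f(t,y,\mu)}_G\le\ell\norm{x-y}_G .
\]
\end{Definition}

No bound on the frequencies of $\J H(\mu)$ is assumed, and loads need not be differentiable in time. For the beam in \cite{Buchfink2019}, the stiffness matrix is a combination of two positive semidefinite matrices with the Lam\'e constants as coefficients. If $G$ is the matrix $H$ at the smallest Lam\'e constants, that model is admissible on every mesh with $\gamma^2=125/35$ and $\ell=0$.

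The symplectic ROM is the Hamiltonian system on $\R^{2k}$ with Hamiltonian $\mathcal H(t,Vx_{\mathrm r},\mu)$ and initial value $V^+x_0(\mu)$. Its reconstructed state $y=Vx_{\mathrm r}$ satisfies
\begin{equation}\label{eq:rom}
\dot y=P\bigl(\J H(\mu)y+f(t,y,\mu)\bigr),\qquad y(0,\mu)=Px_0(\mu).
\end{equation}
The usual energy argument gives the following estimates, in which $\mu$ is suppressed.

\begin{Proposition}[Stability and error of the ROM]\label{prop:energy}
For an admissible system and any symplectic ROB,
\begin{align}
\norm{y(t)}_G&\le\gamma\norm{P}_G\,\mathrm e^{\gamma\ell\norm{P}_Gt}\Bigl(\norm{x_0}_G+\int_0^t\norm{f(s,0)}_G\,\mathrm ds\Bigr),\label{eq:stab}\\
\norm{y(t)-x(t)}_G&\le\gamma\,\mathrm e^{\gamma\ell\norm{P}_Gt}\Bigl(\norm{(I-P)x_0}_G+\int_0^t\norm{(I-P)\dot x(s)}_G\,\mathrm ds\Bigr).\label{eq:err}
\end{align}
\end{Proposition}

\begin{proof}
Since $P\J$ is skew-symmetric, the flow of $\dot w=P\J Hw$ on $\R^{2n}$ conserves $w\T Hw$. It thus has $G$-norm at most $\gamma$. By variation of constants, $\dot w=P\J Hw+b$ implies
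\[
\norm{w(t)}_G\le\gamma\Bigl(\norm{w(0)}_G+\int_0^t\norm{b(s)}_G\,\mathrm ds\Bigr).
\]
We apply this to $w=y$ with $b=Pf(t,y)$, and to $w=y-x$ with $b=P(f(t,y)-f(t,x))-(I-P)\dot x$. Gronwall's lemma yields both estimates.
\end{proof}

A ROB should therefore have a small projection error and a bounded projection, both in the $G$-norm. The second requirement is also necessary for stability, because $\norm{P}_G$ is the largest factor by which \eqref{eq:rom} amplifies a perturbation of $x_0$ at $t=0$.

\section{Symplectic basis generation with the weighted PSD}\label{sec:psd}

Proposition~\ref{prop:energy} suggests the following version of the PSD.

\begin{Definition}[Weighted PSD and stable ROB]
For a snapshot matrix $X\in\R^{2n\times m}$, the weighted PSD is the problem
\[
\underset{V\in\R^{2n\times2k}}{\operatorname{minimize}}\ \norm{(I-VV^+)X}_{G,\mathrm F}^2\qquad\text{subject to}\quad V\T\J V=\J_{2k}.
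\]
A symplectic ROB is $\kappa$-stable if $\norm{I-P}_G\le\kappa$. In particular, $\norm{P}_G\le\kappa+1$ in this case.
\end{Definition}

In this section we mostly work with the spectral norm $\norm{\cdot}_{G,2}$. Upper bounds for the Frobenius norm are derived in Section~\ref{sec:conv}.

\subsection{Symplectic, orthonormal basis generation}

For $G=I$, every symplectic, orthonormal ROB is $1$-stable, since $V^+=V\T$ \cite{Buchfink2019}. For an energy norm, all non-trivial ROBs of this class can fail at once.

\begin{Proposition}[Failure of orthonormal ROBs]\label{prop:ortho}
For $n\ge2$ and $\Lambda>0$, there is a weight matrix $G=\diag(K,M^{-1})$ such that $\norm{I-P}_G>\Lambda$ for every symplectic, orthonormal ROB with $0<k<n$ pairs.
\end{Proposition}

\begin{proof}
For such a ROB, $I-P$ is an orthogonal projection that commutes with $\J$. Hence
\[
I-P=\begin{bmatrix}A&-B\\B&A\end{bmatrix},\qquad A=A\T .
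\]
Let $O\in\R^{n\times n}$ be orthogonal with no zero in its first column. For $s>1$, put $D_s=\diag(s,s^2,\dots,s^n)$ and $G_s^{1/2}=\diag(D_s,s^nOD_sO\T)$. Suppose that for every $s$ some such ROB satisfies $\norm{I-P}_{G_s}\le\Lambda$. The two diagonal blocks and the lower left block give
\[
\norm{D_sAD_s^{-1}}_2\le\Lambda,\qquad\norm{D_sO\T AOD_s^{-1}}_2\le\Lambda,\qquad s\norm{B}_2\le\Lambda .
\]
We pass to a limit of the projections along a sequence $s\to\infty$. In the limit, $B=0$, and the symmetric matrices $A$ and $O\T AO$ vanish below the diagonal, so both are diagonal. Thus the diagonal matrix $A$ has an eigenvector without zero entries, and it is a multiple of $I$. The limit projection is then $0$ or $I$. This is impossible, as its trace lies between $2$ and $2n-2$.
\end{proof}

For any prescribed $\sigma_1\ge\dots\ge\sigma_{2n}>0$, the matrix $X=G^{-1/2}\diag(\sigma_1,\dots,\sigma_{2n})$ has these $G$-singular values. All ROBs in Proposition~\ref{prop:ortho} have an error of at least $\Lambda\sigma_{2n}$ on $X$. A result for all weight matrices must consequently use non-orthonormal ROBs.

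\subsection{Projections that are bounded in two norms}

A projection of the positions determines a projection of the momenta through \eqref{eq:selfadj}. Both are bounded in the energy norm exactly if the first one is bounded in the $K$-norm and in the $M$-norm. We thus need projections that are bounded in two unrelated norms. Our approach is to make them triangular in a common orthogonal basis.

The following procedure visits the rows of a data matrix one at a time. The removal of a dominant direction of the visited rows in step (C) is borrowed from online principal component analysis \cite{Karnin2015}. What is added here is that each removal is carried out by a triangular rank-one projection of the rows, in such a way that the product remains a bounded projection.

\begin{Definition}[Triangular elimination]\label{def:elim}
Let $Y\in\R^{n\times m}$ and $\tau>1$. Start with $Q=I_n$ and $\cU=\R^{m+n}$. For $i=1,\dots,n$, let $z_1\T,\dots,z_n\T$ be the rows of the current matrix $Z=Q\,[Y\ \ I_n]$, put
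\[
A=I+\sum_{l<i}z_lz_l\T,\qquad g=z_i\T A^{-1}z_i,
\]
and let $\lambda$ be the largest eigenvalue of $A$ on $\cU$. Perform one of the following steps.
\begin{enumerate}[label=(\Alph*)]
\item If $1+g\le2\tau$ and $\lambda\le8\tau$, change nothing.
\item If $1+g>2\tau$, set
\[
\rho=z_i,\qquad c=e_i,\qquad u=e_i+\sum_{l>i}\frac{z_l\T A^{-1}z_i}{g}\,e_l,
\]
and replace $Q$ by $(I-uc\T)Q$.
\item If $1+g\le2\tau$ and $\lambda>8\tau$, choose a unit vector $v\in\cU$ with $Av=\lambda v$ and $z_i\T v\ge0$. Set
\[
\rho=z_i+4\tau v,\qquad c=e_i+\frac{4\tau}{\lambda-1}\sum_{l<i}(z_l\T v)\,e_l,\qquad u=e_i+\sum_{l>i}\frac{z_l\T v}{\rho\T v}\,e_l,
\]
and replace $Q$ by $(I-uc\T)Q$ and $\cU$ by $\cU\cap v^\perp$.
\end{enumerate}
\end{Definition}

The proof below shows that $\cU$ is invariant under $A$, so the procedure is well defined. We count its steps with a determinant, a device that is familiar from the analysis of greedy algorithms \cite{DeVore2013} and of online sampling \cite{Cohen2016}.

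\begin{Proposition}[Properties of the triangular elimination]\label{prop:elim}
The final matrix $Q$ is a lower triangular projection with
\[
\norm{Q\,[Y\ \ I_n]}_2^2\le32\tau^2,\qquad \tau^{\dim\ker Q}\le\det\bigl(I_n+\tfrac12YY\T\bigr).
\]
\end{Proposition}

\begin{proof}
We show in turn (i) that $Q$ is a triangular projection, (ii) the norm bound, (iii) that steps (B) and (C) reduce a determinant, and (iv) the bound on $\dim\ker Q$. Primes denote quantities after a step.

(i) Before step $i$, the matrix $Q$ is a lower triangular projection with $Qe_l=e_l$ for $l\ge i$. To see that this persists, note that in (B) and (C) the vector $u$ is supported on indices $\ge i$, the vector $c$ is supported on indices $\le i$, and $c\T u=1$. Therefore $I-uc\T$ is a lower triangular projection that fixes $e_l$ for $l>i$. Since $Qu=u$, we have $QQ'=Q'$, and so $(Q')^2=(I-uc\T)Q'=Q'$. Moreover, $\trace Q'=\trace Q-1$. If $N_B$ and $N_C$ count the steps (B) and (C), the final kernel has dimension $N_B+N_C$.

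(ii) In both (B) and (C), we have $Z\T c=\rho$. For (C), this follows from $\sum_{l<i}(z_l\T v)z_l=(\lambda-1)v$. Hence
\begin{equation}\label{eq:update}
Z'=Z-u\rho\T ,
\end{equation}
and the rows with $l<i$ do not change. We claim that before step $i$, for $i=1,\dots,n+1$,
\begin{itemize}
\item $\cU$ is invariant under $A$ and contains $z_l$ for all $l\ge i$,
\item on $\cU$, the largest eigenvalue of $A$ is at most $16\tau^2$ and all others are at most $8\tau$,
\item on $\cU^\perp$, all eigenvalues of $A$ are at most $32\tau^2$.
\end{itemize}
This is clear for $i=1$.

In step (A), we have $A'=A+z_iz_i\T\preceq(1+g)A$ with $z_i\in\cU$. The largest eigenvalue on $\cU$ is thus at most $2\tau\cdot8\tau$. By interlacing, the others are at most $\lambda\le8\tau$. Nothing changes on $\cU^\perp$.

In step (B), we have $z_i'=0$, so $A'=A$. The later rows stay in $\cU$ because $\rho\in\cU$.

In step (C), we have $z_i'=-4\tau v$, so $A'=A+16\tau^2vv\T$. The later rows lie in $\cU\cap v^\perp$ by the choice of $u$. The vector $v$ moves to the orthogonal complement with eigenvalue $\lambda+16\tau^2\le32\tau^2$, and the eigenvalues that remain on $\cU'$ are at most $8\tau$.

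This proves the claim. For $i=n+1$, it gives $I+Z\T Z\preceq32\tau^2I$.

(iii) Let $B=I+Z\T Z$, which leaves $\cU$ invariant, and let $\Psi=\det(B|_{\cU})$. Step (A) does not change $\Psi$. In (B) and (C), the matrix $B'$ also leaves the old space $\cU$ invariant. By \eqref{eq:update}, the quadratic forms of $B$ and $B'$ agree on $\cU\cap\rho^\perp$. Expressing their common determinant on this hyperplane by Cramer's rule, we obtain
\begin{equation}\label{eq:cramer}
\det(B'|_{\cU})\;\rho\T(B')^{-1}\rho=\Psi\;\rho\T B^{-1}\rho .
\end{equation}

In step (B), the new rows with $l\ge i$ are orthogonal to $A^{-1}\rho$. Hence $B'A^{-1}\rho=\rho$ and $\rho\T(B')^{-1}\rho=g$. On the other hand, $B\succeq A+\rho\rho\T$ gives $\rho\T B^{-1}\rho\le g/(1+g)$. By \eqref{eq:cramer},
\[
\Psi'\le\frac{\Psi}{1+g}\le\frac{\Psi}{2\tau}.
\]

In step (C), $v$ is an eigenvector of $B'$ with eigenvalue $\hat\lambda=\lambda+16\tau^2$. Thus $\det(B'|_{\cU})=\hat\lambda\Psi'$ and $\rho\T(B')^{-1}\rho\ge(\rho\T v)^2/\hat\lambda$. The vectors $\rho$ and $z_i$ have the same component orthogonal to $v$, so that
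\[
\rho\T B^{-1}\rho\le\rho\T A^{-1}\rho\le(\rho\T v)^2/\lambda+g .
\]
With $\rho\T v\ge4\tau$, identity \eqref{eq:cramer} now gives
\[
\Psi'\le\Psi\Bigl(\frac1\lambda+\frac{g}{(\rho\T v)^2}\Bigr)\le\Psi\Bigl(\frac1{8\tau}+\frac{2\tau}{16\tau^2}\Bigr)=\frac{\Psi}{4\tau}.
\]

(iv) Initially, $\Psi=\det(2I_n+YY\T)$. At the end, every vector $\xi=(0,x)\in\R^m\times\R^n$ with $x\in\img Q$ satisfies $Z\xi=x$, and hence $\xi\T B\xi=2\norm{\xi}_2^2$. These vectors form a space of dimension $n-N_B-N_C$, and $\cU$ has codimension $N_C$. By the min-max principle, at least $n-N_B-2N_C$ eigenvalues of $B|_{\cU}$ are at least $2$. The others are at least $1$. Together with (iii),
\[
2^{\,n-N_B-2N_C}\le(2\tau)^{-N_B}(4\tau)^{-N_C}\,2^n\det\bigl(I_n+\tfrac12YY\T\bigr).
\]
The powers of two cancel, and the assertion follows.
\end{proof}

Triangularity now provides the bound in the second norm without further loss. For a sequence $s=(s_j)$ of singular values and $\delta>0$, we abbreviate
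\[
\Delta(s,\delta)=\sum_j\log\bigl(1+s_j^2/\delta^2\bigr).
\]

\begin{Proposition}[Projection bounded in two norms]\label{prop:two}
Let $\cL$ be a finite-dimensional real space with two inner-product norms $\norm{\cdot}_{\mathrm a}$ and $\norm{\cdot}_{\mathrm b}$. Let $Y:\R^m\to(\cL,\norm{\cdot}_{\mathrm a})$ be linear with singular values $s$. For $\kappa>32$ and $\delta>0$, there is a projection $Q$ on $\cL$ whose operator norms satisfy
\[
\norm{Q}_{\mathrm a}\le\sqrt\kappa,\qquad\norm{Q}_{\mathrm b}\le\sqrt\kappa,\qquad\norm{QY}_{2\to\mathrm a}\le\delta\sqrt{\kappa/2},
\]
and for which $\dim\ker Q\le2\Delta(s,\delta)/\log(\kappa/32)$.
\end{Proposition}

\begin{proof}
Choose coordinates in which $\norm{x}_{\mathrm a}=\norm{x}_2$ and $\norm{x}_{\mathrm b}=\norm{Dx}_2$, where $D=\diag(t_i)$ and $t_1\ge t_2\ge\dots>0$. Proposition~\ref{prop:elim}, applied to $\sqrt2\,Y/\delta$ with $\tau=\sqrt{\kappa/32}$, gives all claims except the bound for $\norm{Q}_{\mathrm b}=\norm{DQD^{-1}}_2$.

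For this bound, we use Schur's classical argument for entrywise products. The unit vectors $\varphi_i=t_i^{-1}\mathbf 1_{[0,t_i^2]}\in L^2(\R)$ satisfy $\langle\varphi_i,\varphi_j\rangle=t_i/t_j$ for $i\ge j$. As $Q$ is lower triangular, $DQD^{-1}$ has the entries $\langle\varphi_i,\varphi_j\rangle Q_{ij}$ for all $i,j$. This means $DQD^{-1}=W^*(Q\otimes I)W$ with the isometry $We_i=e_i\otimes\varphi_i$. Hence $\norm{Q}_{\mathrm b}\le\norm{Q}_{\mathrm a}$.
\end{proof}

\subsection{Symplectic, non-orthonormal basis generation}

We obtain the main result by applying Proposition~\ref{prop:two} twice. The first pass treats the components of the snapshots in $\cL_1$. The second pass treats what is left of their components in $\cL_2$.

\begin{Theorem}[Stable symplectic ROBs for every weight matrix]\label{thm:main}
Let $G$ be any weight matrix and let $X\in\R^{2n\times m}$ have the $G$-singular values $\sigma=(\sigma_j)$. For every $\kappa>32$ and $\delta>0$, there is a symplectic ROB with $k$ pairs such that
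\[
\norm{I-P}_G\le\kappa,\qquad\norm{(I-P)X}_{G,2}\le\kappa\delta,\qquad k\le\frac{4}{\log(\kappa/32)}\sum_j\log\Bigl(1+\frac{\sigma_j^2}{\delta^2}\Bigr).
\]
\end{Theorem}

\begin{proof}
Decompose $X=X_1+X_2$ according to \eqref{eq:split}. The splitting is $G$-orthogonal, so the $j$-th $G$-singular values of $X_1$ and $X_2$ are at most $\sigma_j$. The form $\omega$ is a non-degenerate pairing of $\cL_1$ with $\cL_2$.

In the first pass, we apply Proposition~\ref{prop:two} on $\cL_1$ with the data $X_1$, the tolerance $\delta$ and the inner-product norms
\[
\norm{x}_{\mathrm a}=\norm{x}_G,\qquad\norm{x}_{\mathrm b}=\max\{|\omega(x,y)|:y\in\cL_2,\ \norm{y}_G\le1\}.
\]
Let $Q_1$ be the resulting projection and $N_1=\dim\ker Q_1$. Define the adjoint projection $Q_1^\sharp$ on $\cL_2$ by $\omega(Q_1x,y)=\omega(x,Q_1^\sharp y)$. By duality, its $G$-norm equals $\norm{Q_1}_{\mathrm b}\le\sqrt\kappa$.

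The spaces $\cL_1'=\img Q_1$ and $\cL_2'=\img Q_1^\sharp$ have dimension $n-N_1$. They are again paired non-degenerately, because $\omega(x,Q_1^\sharp y)=\omega(x,y)$ for $x\in\cL_1'$ and $y\in\cL_2$. In the second pass, we apply Proposition~\ref{prop:two} on $\cL_2'$ with the data $Q_1^\sharp X_2$, the tolerance $\sqrt\kappa\,\delta$ and the norms
\[
\norm{y}_{\mathrm a}=\norm{y}_G,\qquad\norm{y}_{\mathrm b}=\max\{|\omega(x,y)|:x\in\cL_1',\ \norm{x}_G\le1\}.
\]
This gives a projection $Q_2$ on $\cL_2'$ with $N_2=\dim\ker Q_2$ and its adjoint $Q_2^\sharp$ on $\cL_1'$. Both have $G$-norm at most $\sqrt\kappa$. The singular values of the data in this pass are at most $\sqrt\kappa\,\sigma_j$. Therefore each of $N_1$ and $N_2$ is at most $2\Delta(\sigma,\delta)/\log(\kappa/32)$.

Now define
\[
Q(x_1+x_2)=Q_2^\sharp Q_1x_1+Q_2Q_1^\sharp x_2,\qquad x_1\in\cL_1,\ x_2\in\cL_2 .
\]
The second projections act within the images of the first ones, so $Q$ is a projection of rank $2(n-N_1-N_2)$. Furthermore,
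\[
\omega(Qx_1,x_2)=\omega(Q_2^\sharp Q_1x_1,Q_1^\sharp x_2)=\omega(Q_1x_1,Q_2Q_1^\sharp x_2)=\omega(x_1,Qx_2).
\]
Since $Q$ preserves $\cL_1$ and $\cL_2$, on each of which $\omega$ vanishes, $P=I-Q$ satisfies \eqref{eq:selfadj}. By Proposition~\ref{prop:char}, it belongs to a symplectic ROB with $k=N_1+N_2$ pairs.

Finally, the $G$-orthogonality of the splitting gives $\norm{Q}_G\le\kappa$ and
\[
\norm{QX}_{G,2}^2\le\norm{Q_2^\sharp Q_1X_1}_{G,2}^2+\norm{Q_2Q_1^\sharp X_2}_{G,2}^2\le\tfrac12\kappa^2\delta^2+\tfrac12\kappa^2\delta^2 .\qedhere
\]
\end{proof}

\begin{Remark}[Computation and mechanical structure]
The proof is constructive. It uses the splitting \eqref{eq:split}, two simultaneous diagonalizations and at most $2n$ elimination steps, each with one symmetric eigenvalue problem of size at most $n+m$. For $G=\diag(K,M^{-1})$, one can take positions and momenta as $\cL_1$ and $\cL_2$. The ROB can then be chosen as $V=\diag(V_q,V_p)$ with $V_q\T V_p=I_k$, so that the ROM of a mechanical system is again a mechanical system.
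\end{Remark}

\subsection{Interplay of basis size, accuracy and stability}

The size bound has a simple interpretation in terms of the POD. The number of POD modes required for the error $\delta$ in $\norm{\cdot}_{G,2}$ is $r(\delta)=\#\{j:\sigma_j>\delta\}$. For $\kappa>1$, we sum these numbers over a geometric sequence of tolerances,
\begin{equation}\label{eq:nu}
\nu(\delta,\kappa)=\sum_{l\ge0}r(\kappa^l\delta)=\sum_{j:\,\sigma_j>\delta}\Bigl\lceil\frac{\log(\sigma_j/\delta)}{\log\kappa}\Bigr\rceil .
\end{equation}

\begin{Corollary}[Comparison with the POD]\label{cor:nu}
For all $G$, $X$, $\delta>0$ and $\kappa\ge128$, there is a $\kappa$-stable symplectic ROB with at most $30\,\nu(\delta,\kappa)$ pairs and $\norm{(I-P)X}_{G,2}\le2\kappa\delta$.
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the POD truncation of $X$ with $r(\delta)$ modes. The discarded part adds at most $\kappa\delta$ to the error. If $m_j\ge1$ is the $j$-th summand on the right of \eqref{eq:nu}, then $\log(1+\sigma_j^2/\delta^2)\le m_j\log(2\kappa^2)$. It remains to note that $4\log(2\kappa^2)/\log(\kappa/32)\le30$ for $\kappa\ge128$.
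\end{proof}

For $G=I$, the first term $r(\delta)$ of \eqref{eq:nu} suffices, since one can add the images of the POD modes under $\J$ to the basis. For energy norms, the whole sum is needed. This is true for every sequence of singular values, and even with a unit mass matrix.

\begin{Theorem}[Lower bound for the basis size]\label{thm:lower}
Let $\sigma_1\ge\dots\ge\sigma_m>0$, $\delta>0$ and $\kappa\ge1$. There are a dimension $n$, a weight matrix $G=\diag(K,I_n)$ and a matrix $X\in\R^{2n\times m}$ with these $G$-singular values that have the following property. Every $\kappa$-stable symplectic ROB with $\norm{(I-P)x}_G\le\delta/2$ for each column $x$ of $X$ has at least $\nu(\delta,3\kappa)$ pairs. For $\kappa\ge3$, this number is at least $\nu(\delta,\kappa)/2$.
\end{Theorem}

\begin{proof}
Let $m_j=\#\{l\ge0:\sigma_j>(3\kappa)^l\delta\}$, so that $\sum_jm_j=\nu(\delta,3\kappa)$. Put $n=\sum_j\max\{1,m_j\}$ and divide $\{1,\dots,n\}$ into consecutive groups of sizes $\max\{1,m_j\}$. For $s>1$, let $K=\diag(s^2,s^4,\dots,s^{2n})$. The coordinates $\hat x_i=(s^iq_i,p_i)\in\R^2$ are $G$-orthonormal, and
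\[
\omega(x,y)=\sum_{i=1}^ns^{-i}\,\hat x_i\T\J_2\hat y_i .
\]

We define the columns of $X$ in these coordinates, independently of $s$. The $j$-th column $\hat x$ is supported on the $j$-th group and has norm $\sigma_j$. Within the group, $\norm{\hat x_i}_2$ grows by the factor $3\kappa$ from each index to the next. The columns are orthogonal, so $X$ has the prescribed singular values. The last component of the $j$-th column has norm at least $\sqrt{8/9}\,\sigma_j$. If $m_j\ge1$, every index $i$ of the group therefore satisfies
\begin{equation}\label{eq:growth}
\norm{\hat x_i}_2>\frac{\sqrt8}{3}\,\delta,\qquad\norm{\hat x_{<i}}_2\le\frac{\norm{\hat x_i}_2}{\sqrt{9\kappa^2-1}}\le\frac{\norm{\hat x_i}_2}{\sqrt8\,\kappa},
\end{equation}
where $\hat x_{<i}$ is the part of $\hat x$ on the indices below $i$.

Suppose that for every $s$ there is a ROB with the stated stability and accuracy and with fewer than $\sum_jm_j$ pairs. Let $\hat P$ be its projection in the new coordinates, with $2\times2$ blocks $\hat P_{il}$. Condition \eqref{eq:selfadj} reads
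\[
s^{-i}\J_2\hat P_{il}=s^{-l}\hat P_{li}\T\J_2 .
\]
For $i=l$, it shows that $\hat P_{ii}$ is a multiple of $I_2$. For $i<l$, it gives $\norm{\hat P_{il}}_2\le\kappa/s$. The matrices $\hat P$ are bounded, so we may pass to a limit along a sequence $s\to\infty$. The limit, again denoted by $\hat P$, is a block lower triangular projection with the same stability and accuracy bounds. Its diagonal blocks are $0$ or $I_2$, and its trace is less than $2\sum_jm_j$.

Hence $\hat P_{ii}=0$ for an index $i$ in a group with $m_j\ge1$. For the corresponding column, triangularity gives
\[
\bigl((I-\hat P)\hat x\bigr)_i=\hat x_i+\bigl((I-\hat P)\hat x_{<i}\bigr)_i .
\]
By \eqref{eq:growth}, this vector has norm at least $(1-1/\sqrt8)\norm{\hat x_i}_2>(\sqrt8-1)\delta/3>\delta/2$, which is a contradiction. So some $s$ has the asserted property.

For $\kappa\ge3$, we have $3\kappa\le\kappa^2$, and \eqref{eq:nu} gives $\nu(\delta,3\kappa)\ge\nu(\delta,\kappa)/2$.
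\end{proof}

The same example rules out an analogue of the factor two from \cite{Buchfink2019}, even if stability is not required.

\begin{Corollary}[No fixed factor in the basis size]
For $n\ge2$ and $\Lambda\ge1$, there are $G=\diag(K,I_n)$ and a snapshot matrix $X$ of rank $2n$ with the following property. For every symplectic ROB with $k<n$ pairs, $\norm{(I-P)X}_{G,\mathrm F}$ is more than $\Lambda$ times the error of the POD with one mode.
\end{Corollary}

\begin{proof}
Use the construction of Theorem~\ref{thm:lower} with $\kappa=\Lambda\sqrt{2n}$, $\delta=1$, $m=1$ and $\sigma_1=(3\kappa)^n$. It yields a single vector $x\in\R^{2n}$, and $\nu(1,3\kappa)=n$. Let $X=[x\ \ G^{-1/2}/(2\kappa)]$. A ROB with $\norm{(I-P)X}_{G,\mathrm F}\le1/2$ is $\kappa$-stable and has error at most $1/2$ on $x$, so it has $n$ pairs. The $G$-orthogonal projection onto $x$ has error at most $\sqrt{2n}/(2\kappa)=1/(2\Lambda)$.
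\end{proof}

\section{Convergence results}\label{sec:conv}

Although no single POD error controls the weighted PSD, the decay of the whole sequence of POD errors does. We show this first for the projection error and then for the ROM.

\subsection{Projection error of the snapshots}

We treat two settings at once. Let $(x_s)$ be either a finite family in $\R^{2n}$ with $\norm{\cdot}_*$ the $\ell^2$-norm over $s$, or a bounded family with $\norm{\cdot}_*$ the supremum over $s$. Define
\[
d_j=\min_{\dim\cY\le j}\bigl\lVert\bigl(\dist_G(x_s,\cY)\bigr)_s\bigr\rVert_*,\qquad\cE(V)=\bigl\lVert\bigl(\norm{(I-P)x_s}_G\bigr)_s\bigr\rVert_* .
\]
In the first setting, $d_j$ is the POD error and $\cE(V)^2$ is the weighted PSD functional. In the second setting, $d_j$ is the Kolmogorov width.

\begin{Theorem}[Convergence rates of symplectic projections]\label{thm:rates}
Let $G$ be any weight matrix, let $k\ge1$, and let $C_0,\alpha,\beta,c>0$. All ROBs below are symplectic and have at most $k$ pairs.
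\begin{enumerate}[label=(\roman*)]
\item If $d_j\le C_0(j+1)^{-\alpha}$ for all $j\ge0$, there is a $64$-stable ROB with
\[
\cE(V)\le C_\alpha C_0\,k^{-\alpha},\qquad C_\alpha=128\,(80+64\alpha)^\alpha .
\]
\item If $d_j\le C_0\exp(-cj^\beta)$ for all $j\ge0$, there is a $64$-stable ROB with
\[
\cE(V)\le C'C_0\exp\bigl(-c'k^{\beta/(1+\beta)}\bigr).
\]
There is also a ROB, without a uniform stability bound, with $\cE(V)\le C'C_0\exp(-c'k^\beta)$. The constants $C',c'>0$ depend only on $c$ and $\beta$.
\item The exponent $\beta/(1+\beta)$ is optimal. For $\kappa\ge1$, there are $C_1=C_1(\beta)$ and $C_2=C_2(\beta,\kappa)$ such that, for each $k$, some weight matrix and some family satisfy $d_j\le C_1\exp(-j^\beta)$ for all $j\ge0$, while every $\kappa$-stable ROB has $\cE(V)\ge\frac12\exp(-C_2k^{\beta/(1+\beta)})$.
\end{enumerate}
\end{Theorem}

Since $\cE(V)\ge d_{2k}$, the exponents $\alpha$ and $\beta$ in the other two bounds cannot be improved either.

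\begin{proof}
(i) Let $L\ge1$ and $\theta=2^{-\alpha-1}$. For $0\le l\le L$, let $\cY_l$ be an optimal space for $d_{2^l-1}$, and let $\Pi_l$ be the $G$-orthogonal projection onto $\cY_0+\dots+\cY_l$. Then $\Pi_0=0$, and $\Pi_l-\Pi_{l-1}$ has rank at most $2^l$. We apply Theorem~\ref{thm:main} with $\kappa=64$ and $\delta=1$ to
\[
X=\sum_{l=1}^L\theta^{-(L-l+1)}(\Pi_l-\Pi_{l-1})G^{-1/2}.
\]
The number of pairs is at most
\[
4\sum_{l=1}^L2^l\bigl(1+2(\alpha+1)(L-l+1)\bigr)\le(40+32\alpha)2^L .
\]
On the image of $\Pi_l-\Pi_{l-1}$, the map $I-P$ has $G$-norm at most $64\,\theta^{L-l+1}$. Writing $x=(I-\Pi_L)x+\sum_{l}(\Pi_l-\Pi_{l-1})x$, we obtain for every $x$
\[
\norm{(I-P)x}_G\le64\sum_{l=0}^L\theta^{L-l}\dist_G(x,\cY_l).
\]
Hence $\cE(V)\le64\,C_0\sum_{l=0}^L\theta^{L-l}2^{-\alpha l}\le128\,C_02^{-\alpha L}$. We choose the largest $L$ with $(40+32\alpha)2^L\le k$. If there is no such $L\ge1$, the empty ROB with $\cE=d_0\le C_0$ suffices.

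(ii) Let $j\ge1$, let $\Pi$ be the $G$-orthogonal projection onto an optimal space $\cY$ for $d_j$, and let $\delta=\exp(-cj^\beta)$. Theorem~\ref{thm:main} for $X=\Pi G^{-1/2}$ gives a $\kappa$-stable ROB with at most $4j\log(1+\delta^{-2})/\log(\kappa/32)$ pairs and
\[
\norm{(I-P)x}_G\le\kappa\bigl(\delta\norm{x}_G+\dist_G(x,\cY)\bigr),\qquad\text{so that}\qquad\cE(V)\le2\kappa C_0\delta .
\]
For $\kappa=64$, the number of pairs is at most $(4+12c)j^{1+\beta}$. For $\kappa=32(1+\delta^{-2})^{1/4}$, it is at most $16j$, and $\cE(V)\le77\,C_0\sqrt\delta$. In each case we take the largest $j$ for which the bound on the number of pairs is at most $k$, or the empty ROB if there is none.

(iii) Let $m\ge2$. Take the columns of $X$ from Theorem~\ref{thm:lower} with $\sigma_j=\exp(-2j^\beta)$ for $j\le m$ and $\delta=\sigma_m$. In both settings, $d_j\le(\sum_{i>j}\sigma_i^2)^{1/2}\le C_1\exp(-j^\beta)$. By \eqref{eq:nu},
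\[
\nu(\delta,3\kappa)\ge\frac{2}{\log(3\kappa)}\sum_{j=1}^m(m^\beta-j^\beta)\ge c_1m^{1+\beta}
\]
with $c_1=c_1(\beta,\kappa)>0$. Choose the smallest $m\ge2$ with $c_1m^{1+\beta}>k$. Every $\kappa$-stable ROB with at most $k$ pairs then has an error above $\frac12\exp(-2m^\beta)$ on some column.
\end{proof}

\subsection{Error in the reduced model}

In view of \eqref{eq:err}, we compare the solution manifold $\cS$ with the set $\cD$ of initial values and time derivatives,
\begin{align*}
\cS&=\{x(t,\mu):t\in[0,T],\ \mu\in\cP\},\\
\cD&=\{x_0(\mu):\mu\in\cP\}\cup\{T\dot x(t,\mu):t\in[0,T],\ \mu\in\cP\}.
\end{align*}
Their Kolmogorov widths in the $G$-norm are denoted by $d_j(\cS)$ and $d_j(\cD)$. The error of the ROM is
\[
\cE_{\mathrm{ROM}}(V)=\sup_{\mu\in\cP}\ \max_{t\in[0,T]}\norm{x(t,\mu)-Vx_{\mathrm r}(t,\mu)}_G .
\]

\begin{Theorem}[Stable and convergent symplectic ROMs]\label{thm:rom}
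Consider a system that is admissible for $G$ with constants $\gamma$ and $\ell$, and let $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $d_j(\cD)\le C_0(j+1)^{-\alpha}$ for all $j\ge0$, there is a symplectic ROB with at most $k$ pairs for which the stability estimate \eqref{eq:stab} holds with $\norm{P}_G\le65$ and
\[
\cE_{\mathrm{ROM}}(V)\le2\gamma\,\mathrm e^{65\gamma\ell T}\,C_0\,C_\alpha k^{-\alpha}.
\]
\item If $d_j(\cD)\le C_0\exp(-cj^\beta)$ for all $j\ge0$, the same holds with $C'\exp(-c'k^{\beta/(1+\beta)})$ in place of $C_\alpha k^{-\alpha}$. If in addition $\ell=0$, there is a symplectic ROB with at most $k$ pairs and $\cE_{\mathrm{ROM}}(V)\le2\gamma C_0C'\exp(-c'k^\beta)$, without a uniform bound on $\norm{P}_G$.
\end{enumerate}
The constants $C_\alpha$, $C'$ and $c'$ are those of Theorem~\ref{thm:rates}. In particular, they do not depend on $n$ or $G$.
\end{Theorem}

\begin{proof}
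By \eqref{eq:err}, we have $\cE_{\mathrm{ROM}}(V)\le2\gamma\,\mathrm e^{\gamma\ell\norm{P}_GT}\sup_{x\in\cD}\norm{(I-P)x}_G$. Apply Theorem~\ref{thm:rates} to $\cD$.
\end{proof}

\begin{Remark}[Implicit midpoint scheme]
Let $\ell=0$, and let both models be integrated with the implicit midpoint scheme on the same grid, as in \cite{Buchfink2019}. The errors $w_i=y_i-x_i$ satisfy
\[
w_{i+1}-w_i=\tfrac{\Delta t}{2}P\J H(w_i+w_{i+1})-(I-P)(x_{i+1}-x_i).
\]
Taking the $H$-inner product with $w_i+w_{i+1}$ gives $\norm{w_{i+1}}_H\le\norm{w_i}_H+\norm{(I-P)(x_{i+1}-x_i)}_H$. The error bounds of Theorem~\ref{thm:rom} thus hold for every step size if $\dot x$ is replaced by the difference quotients in the definition of $\cD$.
\end{Remark}

It is natural to ask whether a better choice of the ROB would allow us to replace $\cD$ by $\cS$. The final result shows that this is impossible in the class of admissible systems. The cause is a resonance in the ROM between two motions that do not interact in the full model.

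\begin{Theorem}[The time derivatives are necessary]\label{thm:romlower}
Let $\alpha>0$, $k\ge1$ and $\lambda\ge1$, and put $n=4k+2$, $G=I$ and $T=1$. There is an admissible linear, autonomous system with $\gamma^2=3$, whose number of parameters grows with $n$, such that $\cS$ consists of unit vectors,
\[
d_j(\cS)\le4^\alpha(j+1)^{-\alpha},\qquad d_j(\cD)\le4^\alpha\lambda(j+1)^{-\alpha}\qquad\text{for all }j\ge0,
\]
and every symplectic ROB with at most $k$ pairs satisfies
\[
\cE_{\mathrm{ROM}}(V)\ge\min\Bigl\{\frac1{20},\ \frac{\lambda\,(4k+2)^{-\alpha}}{400}\Bigr\}.
\]
\end{Theorem}

\begin{proof}
For $3\le i\le n$, let $u_i$ be the unit vector in the direction of $e_2+i^{-\alpha}e_i$. Let $\cS$ be the union of the unit circles in the planes $\operatorname{span}\{u,\J u\}$ for $u\in\{e_1,u_3,\dots,u_n\}$. The parameters are all pairs $\mu=(x_0,E)$ with
\[
x_0\in\cS,\qquad E=E\T,\qquad\norm{E}_2\le\tfrac12,\qquad Ex_0=E\J x_0=0 .
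\]
We set $H(\mu)=\lambda(I+E)$ and $F=0$. This system is admissible with $a=\lambda/2$ and $\gamma^2=3$. Its solutions are $x(t)=\cos(\lambda t)x_0+\sin(\lambda t)\J x_0$. Hence $\cS$ is the solution manifold and $\cD=\cS\cup\lambda\cS$. For $i\ge2$, the first $i$ coordinate pairs give $d_{2i}(\cS)\le(i+1)^{-\alpha}$. Together with $d_j(\cS)\le1$, this proves the bounds on the widths.

Now let $\cV=\img V$ have dimension at most $2k$. The squared distances of the $4k$ orthonormal vectors $e_3,\dots,e_n$ from $\cV+\R e_2$ sum to at least $2k-1\ge k$. One of these distances is therefore at least $1/2$. For the corresponding index $i$,
\[
\dist(u_i,\cV)\ge\varepsilon:=n^{-\alpha}/\sqrt8 .
\]
Thus there is a unit vector $z\perp\cV$ with $z\T u_i\ge\varepsilon$. We write $z=bx_0+h$, where $x_0$ is a unit vector in $\operatorname{span}\{u_i,\J u_i\}$, the vector $h$ is orthogonal to this plane, and $b\ge\varepsilon$. With
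\[
E=\tfrac14\bigl(he_1\T+e_1h\T\bigr),
\]
both $(x_0,E)$ and $(e_1,0)$ are parameters. Let $x,\tilde x$ be the corresponding solutions and $y,\tilde y$ the reconstructed ROM solutions.

Let $\eta=\cE_{\mathrm{ROM}}(V)$ and assume $\eta\le1/20$. Since $y,\tilde y\in\cV$, equations \eqref{eq:rom} and \eqref{eq:selfadj} give
\[
\frac{\mathrm d}{\mathrm dt}\,\omega(y,\tilde y)=\lambda\,y\T E\tilde y=-\frac{\lambda b}{4}\Bigl[(x_0\T y)(e_1\T\tilde y)+(e_1\T y)(x_0\T\tilde y)\Bigr],
\]
where we used $h\T v=-b\,x_0\T v$ for $v\in\cV$. The exact solutions satisfy $x_0\T x=e_1\T\tilde x=\cos(\lambda t)$ and $e_1\T x=x_0\T\tilde x=0$. The bracket is thus at least $\cos^2(\lambda t)-2\eta-2\eta^2$. As $\int_0^1\cos^2(\lambda t)\,\mathrm dt\ge1/4$, its integral over $[0,1]$ is at least $1/8$. So $\omega(y,\tilde y)$ changes by at least $\lambda\varepsilon/32$.

On the other hand, $\omega(x,\tilde x)=0$ implies $|\omega(y,\tilde y)|\le2\eta+\eta^2\le2.05\,\eta$ at all times. We conclude that $\lambda\varepsilon/32\le4.1\,\eta$, which gives $\eta\ge\lambda n^{-\alpha}/400$.
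\end{proof}

For $1\le\lambda\le20(4k+2)^\alpha$, the lower bound has the same order $\lambda k^{-\alpha}$ as the upper bound of Theorem~\ref{thm:rom}. At the upper end of this range, every symplectic ROM with at most $k$ pairs has a relative error of at least $5\%$, although the solution manifold does not depend on $\lambda$.

\section{Summary and conclusions}\label{sec:end}

We determined the worst-case cost of a stable symplectic projection in an arbitrary inner product. In the Euclidean norm, one pair of basis vectors per POD mode is enough. In a general energy norm, the POD sizes for the tolerances $\delta,\kappa\delta,\kappa^2\delta,\dots$ have to be added. For each fixed stability bound $\kappa\ge128$, this count is sufficient and, in the worst case, necessary up to constant factors in size and error. The construction uses non-orthonormal ROBs, and this cannot be avoided for general weight matrices.

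For admissible systems, which include parametric linear elasticity with continuous time-dependent loads, the resulting ROMs are uniformly stable. They converge at any algebraic rate that the Kolmogorov widths of the initial values and time derivatives possess. For exponentially decaying widths, uniform stability has a price, and the optimal worst-case rate becomes root-exponential.

The results are theoretical. The constants are large, the construction uses dense linear algebra, and the ROBs for different sizes are not nested. The example in Theorem~\ref{thm:lower} has widely separated frequencies and the one in Theorem~\ref{thm:romlower} has many parameters, so a particular model may behave better. It remains to be studied whether stability bounds close to one can be reached and whether the construction can be carried out with sparse solvers.

\end{document}
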